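# A SHARPLY ADAPTIVE PENALIZED LIKELIHOOD ESTIMATE OF $f(0+)$ FOR A BOUNDED NON-INCREASING DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The value at $0+$ of a bounded non-increasing density $f$ is estimated by the penalized likelihood method of Woodroofe and Sun, with a penalty chosen from the data. The error is found to first order at every such density, and to second order if $f$ is not constant near zero. It is asymptotically normal if $f(0+)-f(x)$ varies regularly with positive index. When $f(0+)-f(x)$ is bounded by a power of $x$ whose exponent is only known to lie in a compact interval, the estimator is minimax in probability, both in the constant of the iterated logarithm rate and in the next term. A second choice of penalty recovers the limit law of Woodroofe and Sun, pointwise and without logarithmic loss, when $f(0+)-f(x)$ is asymptotic to an unknown positive multiple of an unknown positive power of $x$.

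*Key words and phrases:* Adaptive estimation, asymptotic distributions, concave majorant, exact minimax constant, penalized maximum likelihood.

## 1. Introduction

Let $G$ be the class of left continuous, non-increasing densities $f$ on $(0,\infty)$ for which $f_0=f(0+)$ is finite. Let $X_1,\dots,X_n$ be a sample from $f\in G$, with order statistics $x_1<\dots<x_n$, distribution function $F$, and empirical distribution function $F_n$. The maximum likelihood estimator $\tilde f_n$, the left derivative of the least concave majorant of $F_n$, is inconsistent at $0+$. Woodroofe and Sun (1993), hereafter WS, replaced it by the maximizer $\hat f_{n,\alpha}$ over $g\in G$ of
$$\sum_{i=1}^n\log g(x_i)-n\alpha g(0+).$$
They proved that $\hat f_{n,\alpha}(0+)$ is consistent if $\alpha\searrow0$ and $n\alpha\nearrow\infty$. Their Theorem 4 is more precise. Suppose that
$$F(x)=f_0x-f_1x^p+o(x^p)\quad\text{as }x\searrow0,\tag{1}$$
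where $p>1$. Write $q=1/(2p-1)$, $r=(p-1)q$ and $\beta=f_1f_0^{p-1}$. If $\alpha=cn^{-pq}$ with $c>0$, then
$$n^r\{\hat f_{n,\alpha}(0+)-f_0\}\Rightarrow S_{c,\beta}=\sup_{t>0}\frac{W(t)-c-\beta t^p}{t},\tag{2}$$
where $W$ is a standard Brownian motion.

This theorem needs the expansion (1), its penalty needs the value of $p$, and it makes no claim of optimality. These three points are addressed here. A likelihood criterion with a threshold $\lambda=\lambda_n$ is used to select $\alpha$, and the resulting estimator of $f_0$ is called $\hat\theta_n$. It is assumed throughout that
$$\lambda\ge\lambda_n^*=\log\log n+(\log\log n)^{2/5}\quad\text{and}\quad\lambda=o(n).\tag{3}$$
The default is $\lambda=\lambda_n^*$. For large $n$, define $\delta_n\in(0,f_0)$ by
$$n\int_0^\infty(f-f_0+\delta_n)_+^2\,dx=2\lambda f_0,\tag{4}$$
and let $\kappa=P\{f(X_1)=f_0\}$. Thus $\kappa=0$ unless $f$ is constant near zero.

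Theorem 1 shows that $(f_0-\hat\theta_n)/\delta_n\to1-\kappa$ in probability for every $f\in G$. Theorem 2 gives the second order behavior whenever $\kappa=0$, and it yields a normal limit under a condition weaker than (1) with $f_1>0$. Theorem 3 uses three such estimators to construct a second penalty, for which (2) holds under (1), with $f_1>0$ and with $p,f_0,f_1$ all unknown. Theorem 4 concerns classes in which $f_0-f(x)$ is bounded by a power of $x$, with the exponent ranging over a compact interval. Uniformly over these classes, no estimator can improve on either of the first two terms in the error of the default $\hat\theta_n$.

Earlier work is discussed in Section 2, and the estimator is defined in Section 3. Section 4 contains the two inequalities on which the analysis rests. Theorem 1 is proved in Section 5, Theorems 2 and 3 in Section 6, and Theorem 4 in Section 7.

## 2. Why the Choice of Penalty is Difficult

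At interior points, the unpenalized estimator adapts by itself to the local shape of $f$; see Cator (2011). At zero, a choice must be made. Sun and Woodroofe (1996) estimated the best $c$ in (2) for $p=2$, and Pal (2009) studied the penalized likelihood ratio at the end point. Kulikov and Lopuhaä (2006) evaluated $\tilde f_n$ at a point close to zero. They obtained the rates $n^{-1/3}$ and $n^{-2/5}$ for $p=2$ and $p=3$, with different estimators, each of which has a slower rate than the other when the assumed $p$ is wrong.

The closest work on unknown exponents appears to be that of Armstrong (2015). For tests and one-sided confidence bounds concerning a monotone regression function at the boundary, he showed that adaptation replaces $n$ by $n/\log\log n$. He also gave an upper bound for a related density problem. His upper and lower constants differ, and he conjectured that a sharp constant exists. Theorem 4 and Corollary 2 below establish the counterpart of that conjecture for non-increasing densities. They also identify the constant and, for estimation, the next term. For moment losses and without shape restrictions, the price of adaptation is $\log n$; see Lepski (1990) and Lepski and Spokoiny (1997).

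The quantity $\delta_n$ is a local modulus of continuity, of the kind familiar from two point lower bounds. The examples show how widely it varies.

**Example 1.** Suppose that (1) holds with $f_1>0$. Then $f_0-f(x)\sim pf_1x^{p-1}$, by the monotone density theorem (Bingham, Goldie and Teugels (1987, Section 1.7)). Since
$$\int_0^\infty(d-Lx^{p-1})_+^2\,dx=\frac{2(p-1)^2\,d^{1/r}}{p(2p-1)L^{1/(p-1)}},\qquad d,L>0,\tag{5}$$
it follows that
$$\delta_n\sim A_p\,\beta^q\Big(\frac\lambda n\Big)^r,\qquad A_p=p^q\Big[\frac{p(2p-1)}{(p-1)^2}\Big]^r.\tag{6}$$
For the standard exponential density, $\delta_n\sim(6\lambda/n)^{1/3}$.

**Example 2.** If $\kappa>0$, then $\delta_n\sim f_0\sqrt{2\lambda/(n\kappa)}$. At the other extreme, if $f_0-f(x)=1/\log(1/x)$ near zero, then (1) fails for every $p$, and $\delta_n\sim1/\log n$ for $\lambda=\lambda_n^*$.

## 3. A Data Dependent Penalty

**The penalized estimators.** For $u>0$, let
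$$m_n(u)=\int_0^\infty(\tilde f_n-u)_+dx=\sup_{x\ge0}[F_n(x)-ux],\qquad m(u)=\int_0^\infty(f-u)_+dx=\sup_{x\ge0}[F(x)-ux].$$
Then, uniformly in $f$,
$$\sup_u|m_n(u)-m(u)|\le\sup_x|F_n(x)-F(x)|=O_p(n^{-1/2}).\tag{7}$$

The following description is contained in Lemma 1, Theorem 1 and Remark 1 of WS. If $0<\alpha<x_n$, then the equation
$$\gamma=1-\alpha\max_{1\le k\le n}\frac{k/n}{\alpha+\gamma x_k}\tag{8}$$
has a unique root in $(0,1)$. The values of $\hat f_{n,\alpha}$ on the successive intervals between $0,x_1,\dots,x_n$ are the successive slopes of the least concave majorant of the origin and the points $(\alpha+\gamma x_k,k/n)$, $1\le k\le n$. The first lemma restates this in a convenient form.

**Lemma 1.** *Let $0<u<\tilde f_n(0+)$, $\gamma=1-m_n(u)$ and $\alpha=\gamma m_n(u)/u$. Then $\hat f_{n,\alpha}=\min(\tilde f_n,u)/\gamma$. The map $u\mapsto\alpha$ is a bijection onto $(0,x_n)$, and $\hat f_{n,\alpha}(0+)$ is non-increasing in $\alpha$ on that interval.*

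**Proof.** The quantity $\theta=u/\gamma=1/\int\min(\tilde f_n/u,1)\,dx$ is continuous and non-decreasing in $u$, and equals $1/x_n$ for small $u$. So $\alpha=m_n(u)/\theta$ decreases strictly and continuously from $x_n$ to $0$. Next,
$$\max_{1\le k\le n}\Big[\frac kn-\theta(\alpha+\gamma x_k)\Big]=m_n(u)-\alpha\theta=0.$$
Hence the maximum in (8) is $\theta$, and $\gamma$ solves (8). The majorant follows the line through the origin with slope $\theta$ up to its last point of contact, and has the slopes $\tilde f_n/\gamma$ thereafter. Since $\tilde f_n\ge u$ up to that point and $\tilde f_n<u$ beyond it, the lemma follows. ∎

**The rule.** Suppose that $n$ is so large that $\lambda\ge2$. Put $M_n(a)=nm_n(e^a)$. By Lemma 1, this is the penalty $n\alpha\hat f_{n,\alpha}(0+)$ that is paid when $u=e^a$. It decreases strictly and continuously from $n$ to $0$ on $(-\infty,\log\tilde f_n(0+))$, and vanishes thereafter. For $a$ in that interval, define $a^+>a$ and $D_n(a)$ by
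$$M_n(a^+)=\frac{M_n(a)}{\lambda^2},\qquad D_n(a)=\int_a^{a^+}M_n(b)\,db.$$
The function $D_n$ is continuous, and tends to $\infty$ and $0$ at the left and right ends of the interval. Let $\hat a$ be the largest solution of $D_n(a)=\lambda$, and let
$$\hat u_n=e^{\hat a},\qquad \hat\theta_n=\frac{\hat u_n}{1-m_n(\hat u_n)},\qquad\hat\alpha=\frac{m_n(\hat u_n)}{\hat\theta_n}.\tag{9}$$
Then $\hat\theta_n=\hat f_{n,\hat\alpha}(0+)$. Both $\hat u_n$ and $\hat\theta_n$ are scale equivariant, so one may suppose that $f_0=1$ when studying them.

**Remark 1.** $D_n(a)$ is the gain in $\sum\log g(x_i)-n\int g\,dx$ when $g=\min(\tilde f_n,e^a)$ is replaced by $\min(\tilde f_n,e^{a^+})$. So the penalty is raised until its last increase by the factor $\lambda^2$ has cost $\lambda$ units of this log likelihood. The comparison of two amounts of smoothing is in the spirit of Lepski (1990). Since $m_n$ is piecewise linear, $D_n$ is an elementary function of the steps of $\tilde f_n$.

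The next lemma is deterministic.

**Lemma 2.** *(i) If $a<0$ and $\int_a^0M_n(b)\,db\ge\lambda+1$, then $\hat a\ge a(1+3/\lambda)$.*

*(ii) Let $w=1/M_n(\hat a)$. Then $w\ge1/n$, and for every $a\le\hat a$,*
$$\int_a^{a+\lambda^3w}M_n(b)\,db\ge\lambda\qquad\text{and}\qquad\int_{a+w}^{a+\lambda^3w}M_n(b)\,db\ge\lambda-1.$$

*(iii) If $a<0$ and $\varphi:(0,\infty)\to[0,|a|]$ is non-increasing with bounded support, then*
$$\int_a^0M_n(b)\,db\ge\sum_{i=1}^n\varphi(X_i)-ne^a\int_0^\infty(e^\varphi-1)\,dx.\tag{10}$$

**Proof.** (i) The hypothesis implies that $M_n(a)>0$. If $M_n(a)\le\lambda^2/|a|$, then
$$D_n(a)\ge\int_a^0M_n(b)\,db-\frac{|a|M_n(a)}{\lambda^2}\ge\lambda,$$
so that $\hat a\ge a$.

Suppose then that $M_n(a)>\lambda^2/|a|$ and $\hat a<a$. Let $b_0=\hat a$ and $b_{i+1}=b_i^+$. Then $D_n(b_i)\le\lambda$ for all $i$, and $b_j<a\le b_{j+1}$ for some $j$. By monotonicity, $a-b_j\le\lambda/M_n(a)$, and for $i<j$,
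$$b_{i+1}-b_i\le\frac{\lambda}{M_n(b_{i+1})}\le\frac{\lambda}{M_n(a)}\,\lambda^{-2(j-i-1)}.$$
Summation gives $a-\hat a\le3\lambda/M_n(a)\le3|a|/\lambda$.

(ii) Since $M_n\le n$, $w\ge1/n$. Also $\lambda=D_n(\hat a)\ge(\hat a^+-\hat a)/(\lambda^2w)$, so that $\hat a^+\le\hat a+\lambda^3w$. This proves the first inequality for $a=\hat a$. The second follows, because $M_n\le1/w$ to the right of $\hat a$. Moving the intervals to the left can only increase the integrals.

(iii) For $0<b<|a|$, the set $\{\varphi>b\}$ is empty or an interval starting at zero. If its length is $y$, then $\#\{i:\varphi(X_i)>b\}-ne^{a+b}y\le M_n(a+b)$. Now integrate over $b$. ∎

## 4. Two Probability Inequalities

Below, $C$ denotes an absolute constant, which may change from line to line. Let $\Gamma_0=0,\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent standard exponential variables, and let
$$V(b)=\max_{k\ge0}(k-e^b\Gamma_k),\qquad b>0.$$
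In the first inequality, it is essential that the coefficient of $t$ is one and that the remainder is of smaller order than $\sqrt t$.

**Lemma 3.** *If $0<b_1<b_2\le2$ and $t\ge1$, then*
$$P\Big\{\int_{b_1}^{b_2}V(b)\,db\ge t\Big\}\le\exp\Big\{-t+Ct^{1/3}\Big(1+\log\frac{b_2}{b_1}\Big)\Big\}.$$

**Proof.** Since $\Gamma_k/k\to1$, the least concave majorant of the points $(\Gamma_k,k)$, $k\ge0$, has finitely many faces with slope greater than $e^{b_1}$. Let their heights be $k_1,\dots,k_N$ and their lengths $y_1,\dots,y_N$. Then $V(b)=\sum_i(k_i-e^by_i)_+$ for $b\ge b_1$. With $v_i=\log(k_i/y_i)$, it follows that
$$\int_{b_1}^{b_2}V(b)\,db=\sum_{i=1}^Nk_iH(v_i),\qquad H(v)=\int_{b_1}^{b_2}(1-e^{b-v})_+\,db.$$

The faces form a Poisson process. This is known (see Abramson and Pitman (2011)), and the short argument is recalled. Let
$$\nu(\{k\}\times dv)=k^{-1}P\{\log(k/\Gamma_k)\in dv\},\qquad k\ge1,\ v>b_1.$$
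Apart from a null set, the faces have heights $k_1,\dots,k_N$ exactly when three conditions hold:

- in each of the consecutive blocks of $k_1,\dots,k_N$ steps, the points stay below the chord;
- the slopes of the chords decrease and exceed $e^{b_1}$;
- the remaining points stay below the line of slope $e^{b_1}$ drawn from the end of the last block.

The blocks and the remainder are independent. Given its length, a block of $k$ steps stays below its chord with probability $1/k$, by the cyclic lemma of Spitzer (1956). The third condition has a probability $p_0$ which does not depend on the blocks. Summing over $N$ and the heights gives, for $\psi\ge0$,
$$E\prod_{i=1}^N\psi(k_i,v_i)=p_0\sum_{j=0}^\infty\frac1{j!}\Big(\int\psi\,d\nu\Big)^j.$$
With $I(v)=v-1+e^{-v}$, the density of $\nu$ is $(k^ke^{-k}/k!)\,e^{-kI(v)}\le k^{-1/2}e^{-kI(v)}$. In particular, $\nu$ is finite, and the choice $\psi=1$ determines $p_0$. So, for $0\le s<1$,
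$$\log E\exp\Big\{s\int_{b_1}^{b_2}V(b)\,db\Big\}\le\int_{b_1}^\infty\sum_{k=1}^\infty k^{-1/2}\big(e^{skH(v)}-1\big)e^{-kI(v)}\,dv.\tag{11}$$

The following elementary bounds hold for $v,x>0$:
$$H(v)\le I(v),\qquad H(v)\le b_2\min(v,1),$$
$$I(v)\ge\frac{v^2}{2+v}\ge\frac{v\min(v,1)}3,\qquad\sum_{k=1}^\infty\frac{e^{-kx}}{\sqrt k}\le\sqrt{\frac\pi x}.$$
For $b_1<v\le6b_2\le12$, the integrand in (11) is therefore at most
$$\sqrt{\frac{\pi}{(1-s)I(v)}}\le\frac{C}{v\sqrt{1-s}}.$$
For $v>6b_2$, one has $H\le3b_2I/v\le I/2$, whence
$$(e^{skH}-1)e^{-kI}\le kHe^{-kI/2}\le\frac{12b_2}{v}\,e^{-kI/4}.$$
The integrand is then at most $Cb_2(v^{-2}+v^{-3/2})$, and its integral over $v>6b_2$ is at most $C$. Thus (11) is bounded by $C(1-s)^{-1/2}[1+\log(b_2/b_1)]$. Markov's inequality with $s=1-t^{-2/3}$ completes the proof. ∎

The second inequality transfers such bounds to the sample, even at levels below $f_0$. For $0<u\le f_0$ and $a=\log u$, let
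$$\Lambda(u)=\int_{f>u}\Big[f\log\frac fu-f+u\Big]dx,\qquad R_n(a)=\sum_{i=1}^n\Big(\log\frac{f(X_i)}u\Big)_+-nm(u).$$
Then $\Lambda'(u)=-m(u)/u$ and $ER_n(a)=n\Lambda(u)$. By Taylor's theorem,
$$\frac{(y-u)^2}{2y}\le y\log\frac yu-y+u\le\frac{(y-u)^2}{2u},\qquad y\ge u.\tag{12}$$

**Lemma 4.** *Suppose that $f_0=1$, $-\frac12\le a\le0$ and $u=e^a$. Then, for $0<b_1<b_2\le\infty$ and all real $t$ and $y$,*
$$P\Big\{\int_{b_1}^{b_2}M_n(a+b)\,db\ge t,\ R_n(a)\le y\Big\}\le e^{y+4}\big[1+\sqrt{2n\Lambda(u)}\big]\,P\Big\{\int_{b_1}^{b_2}V(b)\,db\ge t\Big\}.$$

**Proof.** Write $m=m(u)$. Since $\min(f,u)\ge uf$, one has $m\le1-u\le\frac12$. By the Schwarz inequality and (12), $m^2\le\int_{f>u}(f-u)^2f^{-1}dx\le2\Lambda(u)$.

Let $E$ be the set of point configurations $\Pi$ on $(0,\infty)$ for which
$$\int_{b_1}^{b_2}\sup_{x\ge0}\big\{\Pi(0,x]-ne^{a+b}x\big\}\,db\ge t.$$
Adding points preserves membership in $E$. Let $Q$ be the law of a Poisson process with intensity $n\min(f,u)$. This process is a thinning of one with constant intensity $nu$, so $Q(E)\le P\{\int_{b_1}^{b_2}V\,db\ge t\}$.

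Under $Q$, the number $N$ of points is Poisson with mean $n(1-m)$. Given $N$, the points are independent with density $g=\min(f,u)/(1-m)$. Therefore $q_j=Q(E\mid N=j)$ is non-decreasing in $j$, and
$$q_nQ\{N\ge n\}\le Q(E).\tag{13}$$
The likelihood ratio of $f$ to $g$ for $n$ observations is $e^{R_n(a)+nm}(1-m)^n$. So the probability to be bounded is at most
$$e^ye^{nm}(1-m)^nq_n=e^y\,\frac{n!\,e^n}{n^n}\,Q\{N=n\}\,q_n\le e^{y+1}\sqrt n\,Q\{N=n\}\,q_n.\tag{14}$$
For integers $0\le j\le\sqrt n/(1+\sqrt n\,m)$,
$$\frac{Q\{N=n+j\}}{Q\{N=n\}}=\prod_{i=1}^j\frac{n(1-m)}{n+i}\ge e^{-2jm-j^2/n}\ge e^{-3}.$$
Hence $\sqrt n\,Q\{N=n\}\le e^3(1+\sqrt n\,m)\,Q\{N\ge n\}$, and the lemma follows from (13) and (14). ∎

## 5. Consistency and the Exact Rate at 0+

Suppose that $f_0=1$ and $a<0$. Parts (i) and (iii) of Lemma 2, with $\varphi=(\log f-a)_+$, show that
$$R_n(a)\ge\lambda+1\quad\text{implies}\quad\hat a\ge a(1+3/\lambda).\tag{15}$$
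The next result contains an approximate converse. Thus $\hat a$ is governed by $R_n$, a sum of independent terms which could only be computed if $f$ were known.

**Proposition 1.** *Uniformly over $f\in G$ with $f_0=1$, $P\{\hat a<0\}\to1$. Moreover,*
$$P\big\{R_n(a)\le\lambda-\lambda^{2/5},\ \hat a\ge a(1-1/\lambda)\big\}\to0,\tag{16}$$
*uniformly over such $f$ and all $-\frac12\le a<0$ for which $n\Lambda(e^a)\le2\lambda$.*

**Proof.** Let $\Omega_n$ be the event that $\int_1^\infty M_n\,db<\lambda^{1/3}$ and that
$$\int_c^{\min(4\lambda^3c,\,1)}M_n(b)\,db<\lambda-1-\lambda^{1/3}$$
for each of the $O(\log n)$ numbers $c=2^j/(2n)<1$, $j=0,1,\dots$. Apply Lemma 4 with $a=y=0$, in which case $R_n$ and $\Lambda$ vanish, and then apply Lemma 3. This gives
$$P(\Omega_n^c)\le e^4P\Big\{\int_1^\infty V\,db\ge\lambda^{1/3}\Big\}+C(\log n)\exp\{-\lambda+C\lambda^{1/3}\log\lambda\}.$$
The first term tends to zero, because $V(1)<\infty$ and $V(b)=0$ for all large $b$, with probability one. The second tends to zero by (3). So $P(\Omega_n)\to1$ uniformly.

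Given $w\ge1/n$, choose $c=2^j/(2n)$ with $c\le w/2<2c$. Then $[w/2,\lambda^3w]\subset[c,4\lambda^3c]$. It follows that on $\Omega_n$, for large $n$,
$$\int_{w/2}^{\lambda^3w}M_n(b)\,db<\lambda-1\quad\text{for all }w\ge1/n.\tag{17}$$
If $\hat a\ge0$, then Lemma 2(ii) with $a=0$ contradicts (17). This proves the first assertion.

For the second, let $\eta=|a|/\lambda$ and $w=1/M_n(\hat a)$. Suppose that $\Omega_n$ occurs and that $\hat a\ge a+\eta$. If $w\ge2|a|$, then $[a+w,a+\lambda^3w]\subset[w/2,\lambda^3w]$, and Lemma 2(ii) again contradicts (17). So $w<2|a|$.

The first inequality of Lemma 2(ii), applied at $a+\eta$, now shows that the integral of $M_n$ over $[a+\eta,\,a+\eta+2\lambda^3|a|]$ is at least $\lambda$. Removing the part to the right of $1$ leaves
$$\int_\eta^{b_2}M_n(a+b)\,db\ge\lambda-\lambda^{1/3},\qquad b_2=\min\{\eta+2\lambda^3|a|,\,1-a\}.$$
Here $\eta<b_2\le3/2$ and $b_2/\eta\le1+2\lambda^4$. By Lemmas 3 and 4, the probability in (16) is at most
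$$P(\Omega_n^c)+e^4(1+2\sqrt\lambda)\exp\{-\lambda^{2/5}+C\lambda^{1/3}\log\lambda\},$$
which tends to zero. ∎

Some notation is needed for the next two theorems. Let $\rho=\sqrt{2\lambda}$. Since $\Lambda$ decreases strictly from $\infty$ to $0$ on $(0,f_0]$, one may define $u_n(t)$ and $\omega_n(t)$ for $t>0$ by
$$n\Lambda(u_n(t))=\frac{t^2}2,\qquad\omega_n(t)=f_0-\theta(u_n(t)),\qquad\text{where }\ \theta(u)=\frac u{1-m(u)}.\tag{18}$$
Thus $\omega_n(t)$ is the decrease in $f(0+)$ caused by truncating $f$ at $u_n(t)$ and renormalizing.

**Theorem 1.** *For every $f\in G$ and every sequence $\lambda$ satisfying (3), $\delta_n\to0$ and*
$$\frac{f_0-\hat\theta_n}{\delta_n}\xrightarrow{P}1-\kappa.$$

**Proof.** Let $f_0=1$, fix a real $z$, and put $u=u_n(\rho+z)$ and $a_z=\log u$. Since $\lambda=o(n)$, $\delta_n\to0$ and $u\to1$. By (12), $n\int(f-u)_+^2dx\sim\rho^2$. The $L_2$ norm of $(f-1+\delta)_+$, divided by $\delta$, is non-decreasing in $\delta\in(0,1)$. Comparison with (4) therefore gives
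$$|a_z|\sim1-u_n(\rho+z)\sim\delta_n.\tag{19}$$

Let $\varphi=(\log f-a_z)_+$, so that $0\le\varphi\le|a_z|\to0$. Then $n\int f\varphi^2dx\sim n\int(f-u)_+^2dx\sim\rho^2$. Moreover,
$$\frac{(\int f\varphi\,dx)^2}{\int f\varphi^2dx}\to\kappa.$$
Indeed, $P\{f(X_1)>u\}\to\kappa$. If $\kappa=0$, then the ratio is at most this probability, by the Schwarz inequality. If $\kappa>0$, then $\int f\varphi^jdx\sim\kappa|a_z|^j$ for $j=1,2$.

So $R_n(a_z)$ has mean $\lambda+\rho z+z^2/2$ and variance $\rho^2(1-\kappa+o(1))$, and its summands are uniformly small. It follows that
$$\frac{R_n(a_z)-\lambda}\rho\Rightarrow z+\sqrt{1-\kappa}\,Z,$$
where $Z$ is standard normal. Since $\lambda^{2/5}=o(\rho)$, (15) and (16) yield
$$\limsup_nP\{\hat a\ge a_z(1-1/\lambda)\}\le P\{z+\sqrt{1-\kappa}\,Z>0\}\le\liminf_nP\{\hat a\ge a_z(1+3/\lambda)\},\tag{20}$$
except possibly when $\kappa=1$ and $z=0$. Letting $z\to\pm\infty$ and using (19) shows that $(1-\hat u_n)/\delta_n\to1$ in probability.

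It remains to pass from $\hat u_n$ to $\hat\theta_n$. Let $y(u)$ be the length of $\{f>u\}$, so that $y(u)\to\kappa$ as $u\nearrow1$. The function $\theta$ is Lipschitz near $1$, $\theta(1)=1$, and its derivative, which exists almost everywhere, satisfies
$$\theta'(u)=\frac1{1-m(u)}-\frac{u\,y(u)}{[1-m(u)]^2}\to1-\kappa\quad\text{as }u\nearrow1.\tag{21}$$
By (7) and (4),
$$\hat\theta_n=\theta(\hat u_n)+O_p(n^{-1/2})\qquad\text{and}\qquad n^{-1/2}\le\frac{\delta_n}\rho\sqrt{y(1-\delta_n)}.\tag{22}$$
The theorem follows from (21) and (22), since $\rho\to\infty$. ∎

**Remark 2.** By Proposition 1, $\hat u_n$ is a lower confidence bound for $f_0$ whose coverage probability tends to one uniformly over $G$.

## 6. Asymptotic Distributions

Let $\Phi$ be the standard normal distribution function. The next theorem says that, up to $o(\delta_n/\rho)$, the error $f_0-\hat\theta_n$ is asymptotically distributed as $\omega_n(\rho+Z)$. No expansion of $f$ is assumed.

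**Theorem 2.** *Suppose that $f\in G$, that $f(x)<f_0$ for all $x>0$, and that (3) holds. Then, for all real $z$ and all $\varepsilon>0$,*
$$\limsup_nP\Big\{f_0-\hat\theta_n\le\omega_n(\rho+z)-\frac{\varepsilon\delta_n}\rho\Big\}\le\Phi(z)\le\liminf_nP\Big\{f_0-\hat\theta_n\le\omega_n(\rho+z)+\frac{\varepsilon\delta_n}\rho\Big\}.$$

**Proof.** Let $f_0=1$. Since $\kappa=0$, (22) gives $\hat\theta_n=\theta(\hat u_n)+o_p(\delta_n/\rho)$. By (19) and (21), for each fixed $c$,
$$\theta\big(e^{a_z(1+c/\lambda)}\big)=1-\omega_n(\rho+z)+O(\delta_n/\lambda),$$
and $\delta_n/\lambda=o(\delta_n/\rho)$. The function $\theta(u)=1/\int\min(f/u,1)\,dx$ is non-decreasing. So, apart from events whose probabilities tend to zero, the first event in the theorem is contained in $\{\hat a\ge a_z(1-1/\lambda)\}$, and the second contains $\{\hat a\ge a_z(1+3/\lambda)\}$. Now apply (20). ∎

**Corollary 1.** *If $f_0-f(x)$ is regularly varying at zero with index $p-1>0$, then*
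$$\frac{\rho}{2r\delta_n}\big\{\hat\theta_n-f_0+\omega_n(\rho)\big\}\Rightarrow N(0,1),$$
*and $\omega_n(\rho)\sim\delta_n$. In particular, this holds under (1) with $f_1>0$, and then $\delta_n$ satisfies (6).*

**Proof.** Let $f_0=1$. By the theorem on inverses and Karamata's theorem (Bingham, Goldie and Teugels (1987, Section 1.5)), $y(1-\delta)$ and $m(1-\delta)=\int_0^\delta y(1-v)\,dv$ vary regularly as $\delta\searrow0$, with indices $1/(p-1)$ and $p/(p-1)$. By the same theorem,
$$\Lambda(1-\delta)\sim\int_0^\delta m(1-v)\,dv\sim r\delta\,m(1-\delta).$$
Differentiation in (18) gives $u_n'(t)=-2u\Lambda(u)/[t\,m(u)]$, where $u=u_n(t)$. By (19) and monotonicity, this is asymptotic to $-2r\delta_n/\rho$, uniformly for bounded $t-\rho$. Then (21) shows that $\omega_n(\rho)\sim\delta_n$ and
$$\omega_n(\rho+z)-\omega_n(\rho)=(2rz+o(1))\,\delta_n/\rho.$$
The result now follows from Theorem 2. ∎

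Under (1), the error of $\hat\theta_n$ exceeds the order in (2) by the factor $\lambda^r$. The next section shows that a factor $(\log\log n)^r$ cannot be avoided uniformly in $p$. At a fixed $f$ it can be removed, because Theorem 1 is precise enough to permit extrapolation. The device of extrapolating from two thresholds is borrowed from Drees and Kaufmann (1998), who used it in tail index estimation.

Let $\hat\theta_{n,j}$ be the estimator (9) with $\lambda=(\lambda_n^*)^j$, for $j=1,2,3$. Put $B_j=\hat\theta_{n,1}-\hat\theta_{n,j}$ and
$$\hat r=\frac{\log(B_3/B_2)}{\log\lambda_n^*},\qquad\hat p=\frac{1-\hat r}{1-2\hat r},\qquad\hat\sigma=\frac{B_2^3}{A_{\hat p}\,B_3^2}.$$
If any of the conditions $B_2>0$, $B_3>0$ and $0<\hat r<\frac12$ fails, put $\hat p=2$ and $\hat\sigma=1$ instead.

**Theorem 3.** *Let $c(\cdot)$ be a positive continuous function on $(1,\infty)$, and let $\check\alpha=\min\{c(\hat p)/(n\hat\sigma),\,x_n/2\}$. If $f\in G$ satisfies (1) for some $p>1$ and $f_1>0$, then $\hat p\to p$ and $n^r\hat\sigma\to\beta^q$ in probability, and*
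$$\frac{\hat f_{n,\check\alpha}(0+)-f_0}{\hat\sigma}\Rightarrow\sup_{t>0}\frac{W(t)-c(p)-t^p}t.$$

**Proof.** By Theorem 1 and (6),
$$B_j=(1+o_p(1))\,A_p\beta^qn^{-r}(\lambda_n^*)^{jr},\qquad j=2,3.$$
The first two assertions follow. Since $pq=1-r$, they imply that $n^{pq}\check\alpha\to c_0=c(p)\beta^{-q}$ in probability.

Let $0<c_1<c_0<c_2$. By Lemma 1, with probability tending to one, $\hat f_{n,\check\alpha}(0+)$ lies between the estimators with penalties $c_2n^{-pq}$ and $c_1n^{-pq}$, and (2) applies to both. With probability one, $S_{c,\beta}$ is finite and convex in $c>0$, and hence continuous. Letting $c_1,c_2\to c_0$ gives
$$n^r\{\hat f_{n,\check\alpha}(0+)-f_0\}\Rightarrow S_{c_0,\beta}.$$
Finally, the substitution $t=\beta^{-2q}t'$ shows that $S_{c_0,\beta}$ has the distribution of $\beta^qS_{c(p),1}$. ∎

**Remark 3.** The estimator in Theorem 3 has the same limit law as the one with the penalty $c(p)\beta^{-q}n^{-pq}$, which requires knowledge of $p$ and $\beta$. If $c(2)=.649$, then at $p=2$ this is the penalty that Sun and Woodroofe (1996) estimate.

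## 7. Optimality

Fix $L>0$ and $1<\underline p<\bar p<\infty$. Let $G_p$ be the set of $f\in G$ for which
$$f(x)\ge f_0\big[1-L(f_0x)^{p-1}\big]\quad\text{whenever }0<f_0x\le\tfrac12.$$
This form of the condition makes the class scale invariant. Let $\tau=\sqrt{2\log\log n}$ and
$$d_n(p,t)=\Big[\frac{p(2p-1)L^{1/(p-1)}\,t^2}{2(p-1)^2\,n}\Big]^{(p-1)/(2p-1)}.$$
By (5), $d=d_n(p,t)$ solves $n\int(d-Lx^{p-1})_+^2dx=t^2$. For an estimator $T$ and a real $z$, let
$$\mathcal P_n(T,z)=\inf_{\underline p\le p\le\bar p}\ \inf_{f\in G_p}P_f\Big\{\Big|\frac T{f_0}-1\Big|\le d_n(p,\tau+z)\Big\}.$$

**Theorem 4.** *If $\lambda=\lambda_n^*$, then, for every real $z$,*
$$\lim_n\mathcal P_n(\hat\theta_n,z)=\lim_n\,\sup_T\mathcal P_n(T,z)=\Phi(z).$$
*The supremum is over all estimators, including those which use $L$, $\underline p$, $\bar p$ and $z$.*

**Proof.** All estimates below are uniform in $p$ and $f$. The letter $c$ denotes positive constants which do not depend on $n$, $p$, $f$ or $T$. Observe that $\lambda=\tau^2/2+o(\tau)$.

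*Attainment.* Let $f\in G_p$ with $f_0=1$, and let $z'<z$. Put
$$t=\tau+z',\qquad d=d_n(p,t),\qquad u=e^a=1-d,\qquad h=(d/L)^{1/(p-1)}.$$
Then $d$ and $h$ are $O(n^{-c})$, and $\sqrt n\,d\to\infty$. Let $f_*(x)=1-Lx^{p-1}$, and let $\varphi=\log(f_*/u)$ on $(0,h)$ and $\varphi=0$ elsewhere.

For large $n$, $u\le f_*\le f\le1$ on $(0,h)$. So, by (12), the right side of (10) has mean at least
$$n\int_0^h\Big[f_*\log\frac{f_*}u-f_*+u\Big]dx\ge\frac n2\int_0^h(f_*-u)^2dx=\frac{t^2}2.$$
Its variance is $t^2(1+o(1))$, and $0\le\varphi\le|a|\to0$. By the Berry–Esseen theorem, it exceeds $\lambda+1$ with probability at least $\Phi(z')-o(1)$. In that event, Lemma 2 gives, for large $n$,
$$\hat\theta_n\ge\hat u_n\ge(1-d)^{1+3/\lambda}\ge1-(1+3/\lambda)d\ge1-d_n(p,\tau+z).\tag{23}$$
The last step holds because $d_n(p,\tau+z)/d\ge1+c/\tau$.

Next, $\hat u_n<1$ with probability tending to one, by Proposition 1, and then $1-m(\hat u_n)\ge\hat u_n$. When this and (23) both hold, (7) and (9) show that $\hat\theta_n\le1+O_p(n^{-1/2})=1+o_p(d)$. Letting $z'\nearrow z$ proves that $\liminf_n\mathcal P_n(\hat\theta_n,z)\ge\Phi(z)$.

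*The bound for all estimators.* Let $\varepsilon>0$, and now put $t=\tau+z+\varepsilon$. The function $\log d_n(p,t)=-r\log n+O(\log\tau)$ is continuous in $p$, and $r$ is strictly increasing in $p$. So there are $J\ge c\log n/\log\tau$ exponents $p_1,\dots,p_J\in[\underline p,\bar p]$ for which the numbers $d_j=d_n(p_j,t)$ satisfy $d_{j+1}=d_j/\tau^2$. In particular, $\log J\ge\tau^2/2-o(\tau)$.

Let $g=1$ on $(0,\frac12]$, $g=\frac12$ on $(\frac12,\frac32]$, and $g=0$ elsewhere. With $\theta_j=1/(1-d_j)$, let
$$g_j(x)=\begin{cases}1+\theta_j\big[d_j-L(\theta_jx)^{p_j-1}\big]_+,&0<x\le\frac12,\\ \frac12-\mu_j,&\frac12<x\le\frac32,\\0,&x>\frac32,\end{cases}$$
where $\mu_j=\int_0^{1/2}(g_j-1)\,dx$. For large $n$, $g_j\in G_{p_j}$, $g_j(0+)=\theta_j$, and $|g_j/g-1|\le2d_j$ on $(0,\frac32]$. The set $\{g_j>1\}$ has length $O(n^{-c})$. By (5) and the Schwarz inequality, therefore,
$$n\int_0^{3/2}\frac{(g_j-g)^2}g\,dx=\theta_jt^2+2n\mu_j^2=t^2\big(1+O(n^{-c})\big).$$
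So, under $g_j$, the log likelihood ratio $Y_j=\sum_i\log(g_j/g)(X_i)$ has mean $t^2/2+o(1)$, variance $t^2+o(1)$, and uniformly small summands.

Let $T$ be any estimator, and let $E_j=\{|T/\theta_j-1|\le d_n(p_j,\tau+z)\}$. Since $d_n(p_j,\tau+z)\le d_j(1-c/\tau)$, the event $E_j$ implies that
$$1+cd_j/\tau\le T\le1+3d_j.$$
These intervals are disjoint for large $n$, so $P_g(E_j)\le1/J$ for some $j$. For that $j$,
$$\mathcal P_n(T,z)\le P_{g_j}(E_j)\le P_{g_j}\{Y_j>\log J-\sqrt\tau\}+e^{-\sqrt\tau}\le\Phi(z+\varepsilon)+o(1),$$
by the Berry–Esseen theorem, since $(t^2-\tau^2)/(2t)\to z+\varepsilon$. The remainder does not depend on $T$. Letting $\varepsilon\searrow0$ completes the proof. ∎

Since $d_n(p,\tau+z)\sim d_n(p,\tau)$ for fixed $z$, Theorem 4 shows that $d_n(p,\tau)$ is the adaptive rate with its exact constant. The same constant applies to one-sided confidence bounds, the setting of Armstrong (2015, Corollary 3.1).

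**Corollary 2.** *Let $0<\varepsilon,\eta<1$. If the estimators $T_n$ satisfy $\liminf_n\inf_{f\in G}P_f\{T_n\le f_0\}\ge1-\eta$, then*
$$\limsup_n\inf_{\underline p\le p\le\bar p}\ \inf_{f\in G_p}P_f\big\{T_n/f_0\ge1-(1-\varepsilon)d_n(p,\tau)\big\}\le\eta.$$
*For $\lambda=\lambda_n^*$, the bound $\hat u_n$ satisfies the coverage condition for every $\eta$, and*
$$\lim_n\inf_{\underline p\le p\le\bar p}\ \inf_{f\in G_p}P_f\big\{\hat u_n/f_0\ge1-(1+\varepsilon)d_n(p,\tau)\big\}=1.$$

**Proof.** For every fixed $z$, the infimum in the first assertion is at most $\mathcal P_n(T_n,z)+\eta+o(1)$. Apply Theorem 4 and let $z\to-\infty$. The second assertion follows from Remark 2 and (23), by letting $z\to\infty$. ∎

**Remark 4.** A normal transition around the threshold $\sqrt{2\log J}$ is familiar from the detection of a signal in one of $J$ channels; see Ingster and Suslina (2003). Here the channels are the possible scales of the peak of $f$, of which there are about $\log n$. Lemma 3 shows that not knowing the shape of the peak adds only $o(1)$ to the threshold.

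**Remark 5.** Theorems 3 and 4 do not conflict, because the convergence in Theorem 3 is for fixed $f$. The optimality in Theorem 4 is minimax optimality over the stated classes, and is not asserted at each individual density. All the results concern probabilities rather than moments. For $\lambda=\lambda_n^*$, the remainders in the proofs vanish only as $\log\log n\to\infty$, so no claim is made about the accuracy of the approximations at moderate sample sizes.

## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20**, 651–682.

Armstrong, T. (2015). Adaptive testing on a regression function at a point. *Ann. Statist.* **43**, 2086–2101.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714–735.

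Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75**, 149–172.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512–2546.

Pal, J. K. (2009). End-point estimation for decreasing densities: asymptotic behaviour of the penalized likelihood ratio. *Scand. J. Statist.* **36**, 764–781.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323–339.

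Sun, J. and Woodroofe, M. (1996). Adaptive smoothing for a penalized NPMLE of a non-increasing density. *J. Statist. Plann. Inference* **52**, 143–159.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.
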